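\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem,fullpage,mathpazo}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\band}{band}

\title{Shift Augmentation of Absolute Positional Encodings\\ Leads to Maximum-Entropy Bias or Rank Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
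\maketitle

\begin{abstract}
Transformers with absolute positional encodings generalize poorly to long inputs, even when short training inputs are shifted over all positions. Sabbaghi, Pappas, Hassani and Goel explained this in a linear attention model by a lower bound $\Omega(n/d)$ on the test loss, where $n$ is the test length and $d$ is the width. Their proof covers training inputs of one token and a specially symmetric initialization, and the bound vanishes for wide models. We analyze the same model for every fixed training length and every symmetric local task, from Gaussian initialization, with weight decay, and with tied or untied queries and keys. We find a phase transition where the weight decay equals the smallest eigenvalue of the task's Toeplitz matrix. Below it, the test loss at every position is asymptotically an explicit bias plus an explicit multiple of $n/d$, as soon as $d\gg\log n$. The bias comes from a maximum-entropy extension of the task and does not vanish at infinite width. Above it, the attention matrix collapses to bounded rank and the test loss is $\Theta(n)$ at every width. With untied queries and keys, short-range tasks that have no center of symmetry collapse under arbitrarily small weight decay.
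\end{abstract}

\section{Introduction}
Transformers trained on short instances of an algorithmic task often fail on longer ones \cite{anil}. The positional encoding is a major factor in this failure of \emph{length generalization}. Relative positional encoding (RPE) \cite{shaw} builds translation symmetry into the model. With absolute positional encoding (APE), one can try to teach the symmetry instead, by presenting each short example at every offset \cite{shape}.

Sabbaghi, Pappas, Hassani and Goel \cite{sphg} compared these options in a one-layer linear attention model on a ring of $n$ positions. Their main theoretical result (Proposition 5.1) says that RPE generalizes, that APE does not, and that APE with shift augmentation does not either. The last claim is the one that separates encoding a symmetry from learning it. Its formal version is a test loss of $\Omega(n/d)$ at width $d$. The proof is carried out when each training input has a single nonzero token, each output depends only on its own input, the initial Gram matrix is exactly shift invariant, and weight decay is dropped from the dynamics. It leaves open what happens when positions interact, whether $n/d$ is the true rate, and whether a wide enough model succeeds.

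We answer these three questions. Let $m$ be the training length, $c$ the convolution kernel that defines the task, and $\lambda$ the weight decay. For symmetric $c$, let $\lambda_*$ be the smallest eigenvalue of the $m\times m$ matrix $(c_{i-j})$. Our findings concern gradient flow from Gaussian initialization.

\medskip\noindent\textbf{(F1) Below $\lambda_*$, the test loss obeys an exact law.} When $n\to\infty$ and $d/\log n\to\infty$, the test loss at every position is, with high probability,
\[
(1+o(1))\Big(\lambda^2+B+(c_0-\lambda)^2\,\frac nd\Big).
\]
The ratio $n/d$ is arbitrary, and the scale of the initialization does not appear. The constant $B$ is the error of the maximum-entropy extension of the kernel. It is positive whenever positions interact, so no width makes augmentation succeed.

\medskip\noindent\textbf{(F2) Above $\lambda_*$, the test loss is linear in the length at every width.} The trained attention matrix almost surely has rank bounded independently of $n$ and $d$, and the test loss is $\Theta(n)$. This exceeds the bound of \cite{sphg} by a factor of $d$. With untied queries and keys and any sufficiently large width, it happens while the training loss is at most $m\lambda^2$. It also happens for one-sided tasks, for every small $\lambda>0$.

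\medskip\noindent\textbf{(F3) Longer training inputs help some tasks and hurt others.} For the nearest-neighbor task of \cite{sphg} with weak interaction, $B$ decays like $\rho^{2m}/m^2$, and we compute $\rho$ and the leading constant. With strong interaction, increasing $m$ can move the model from the first phase to the second.

\paragraph{Related Work.} The model and the comparison with RPE are due to \cite{sphg}. More recently, Singh, Mishra and Raut \cite{singh} and Han, Chai and Wang \cite{han} proved failure results for learned absolute encodings in single-head attention. Both arguments use positions that never occur in training, which is the obstacle that augmentation removes. In our setting every positional vector is trained, and the task is to determine the inner products between vectors that never occur together. Other theories obtain length generalization for idealized learning procedures \cite{huang,golowich}, or for gradient training with chain of thought \cite{cot}. We know of no earlier determination of the test loss of augmented APE. Appendix~\ref{app:related} credits the techniques that we borrow.

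\section{Preliminaries: Positional Encodings and Augmentation}\label{sec:prelim}

\paragraph{Task description.} Positions lie in $\Z_n$, and differences $i-j$ are taken in $(-n/2,n/2]$. Fix $m\le n/2$, a unit vector $\theta$, and a nonzero real kernel $c$ with $c_r=0$ for $|r|\ge m$. We orient $\theta$ so that $c_0\ge0$. The target is
\[
y_i=\sum_jT_{ij}\ip{\theta,x_j},\qquad T_{ij}=c_{i-j}.
\]
The kernel is \emph{symmetric} if $c_r=c_{-r}$. The \emph{nearest-neighbor task} of \cite{sphg} has $c_0=\alpha$, $c_{\pm1}=\beta$, and no other terms. We write $|\cdot|$ for the Euclidean norm.

\paragraph{Linear attention model.} We use factored linear attention,
\[
\hat y_i=\sum_jA_{ij}\ip{\theta,x_j},\qquad A=QK^\top,\qquad Q,K\in\R^{n\times d}.
\]
As in the analysis of APE in \cite{sphg}, the value direction is fixed to $\theta$, and the query and key matrices are absorbed into the positional vectors. These are the rows $q_i,k_i$ of $Q,K$. The \emph{tied} model has $Q=K$. It is the model of \cite{sphg}, and we use it only with symmetric kernels. In the \emph{untied} model, $Q$ and $K$ are separate parameters.

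\paragraph{Training and evaluation.} A training input is standard Gaussian on a uniformly random window of $m$ consecutive positions and zero elsewhere. Only positions in the window are supervised. Put $w_r=(1-|r|/m)_+$, $(w\circ M)_{ij}=w_{i-j}M_{ij}$ and $\|M\|_w^2=\sum_{i,j}w_{i-j}M_{ij}^2$. A pair $(i,j)$ lies in $mw_{i-j}$ windows, so the population \emph{training loss} per supervised position is $\|A-T\|_w^2/n$. The objective with weight decay is
\[
F(Q,K)=\tfrac12\|QK^\top-T\|_w^2+\tfrac\lambda2\big(\|Q\|_F^2+\|K\|_F^2\big),
\]
and its gradient flow is
\begin{equation}\label{eq:flow}
\dot Q=-EK-\lambda Q,\qquad \dot K=-E^\top Q-\lambda K,\qquad E=w\circ(A-T).
\end{equation}
The entries of $Q(0)$ are independent $\cN(0,\sigma^2/d)$ variables, with $\sigma>0$. In the untied model, $K(0)$ is an independent copy. In the tied model $K(0)=Q(0)$; then $K=Q$ at all times, and \eqref{eq:flow} is the gradient flow of $\frac12F(Q,Q)$.

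A test input is standard Gaussian at all $n$ positions. The \emph{test loss} at position $i$ and its average are
\[
\cR_i=\E(\hat y_i-y_i)^2=\sum_j(A_{ij}-T_{ij})^2,\qquad \cR=\frac1n\|A-T\|_F^2 .
\]

\paragraph{Relative positional encoding.} For comparison, let $A_{ij}=\ip{p_{i-j},u}$ with a fixed unit vector $u$, and use the penalty $\frac{n\lambda}2\sum_r|p_r|^2$. The objective is a strongly convex quadratic, and the flow converges to $\ip{p_r,u}=w_rc_r/(w_r+\lambda)$. Hence $\cR\le m^2\lambda^2|c|^2$ for all $n$ and $d$. This is the positive result of \cite{sphg} in our notation.

\section{Theoretical Results}\label{sec:theory}

\paragraph{Two thresholds.} Let $f_w(\omega)=\sum_rw_rc_re^{\ii r\omega}$. Put $\bar\lambda=\max f_w$ in the tied model and $\bar\lambda=\max|f_w|$ in the untied model. Since $f_w$ is nonzero and has mean $c_0\ge0$, we have $\bar\lambda>0$. For $\lambda\ge\bar\lambda$ the zero model minimizes $F$, so we assume $0<\lambda<\bar\lambda$. For symmetric $c$, define
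\[
T_m=(c_{i-j})_{1\le i,j\le m},\qquad \lambda_*=\lambda_{\min}(T_m)\le c_0\le\bar\lambda .
\]

\paragraph{The maximum-entropy extension.} Suppose that $c$ is symmetric and $\lambda<\lambda_*$. Let $f(\omega)=\sum_rc_re^{\ii r\omega}-\lambda$. Let $\cP$ be the space of real even trigonometric polynomials of degree less than $m$, and write $\ip{g}$ for the mean of $g$ on the circle. By Lemma~\ref{lem:entropy}, there is a unique $h_*\in\cP$ such that $e^{h_*}$ and $f$ have the same Fourier coefficients of orders $|r|<m$. This is the usual exponential form of the density that maximizes $-\ip{g\log g}$ given those coefficients. Define
\begin{equation}\label{eq:B}
B=\ip{(e^{h_*}-f)^2}.
\end{equation}

\begin{theorem}[informal]\label{thm:main}
Fix $c,m,\sigma$ and $0<\lambda<\bar\lambda$, and let $n$ be large. For APE with augmentation, tied or untied, gradient flow converges and its limit has the following properties.
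\begin{itemize}[leftmargin=3ex]
\item \textup{(Lower bound)} For every $d\ge1$, almost surely, $\sqrt{\cR}\ge\Omega(\sqrt{n/d})-|c|$.
\item \textup{(Maximum entropy)} If $c$ is symmetric, $\lambda<\lambda_*$ and $d\gg\log n$, then with high probability
\[
\cR_i=(1+o(1))\big(\lambda^2+B+(c_0-\lambda)^2n/d\big)\quad\text{for all }i.
\]
\item \textup{(Collapse)} If $c$ is symmetric and $\lambda>\lambda_*$, then for every $d\ge1$, almost surely, $\cR=\Theta(n)$. In the untied model, the same holds for every $\lambda\in(0,\bar\lambda)$ if $c$ is supported in $|r|<m/3$ and is not symmetric about any integer.
\end{itemize}
\end{theorem}

The formal statements are Theorems~\ref{thm:lower}, \ref{thm:law} and~\ref{thm:collapse} in Appendix~\ref{app:proofs}. In the tied model, the second part also holds with $\lambda=0$ when $B>0$. The next proposition describes the bias.

\begin{proposition}\label{prop:bias}
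Let $c$ be symmetric and $0\le\lambda<\lambda_*$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=5ex]
\item $B=0$ if and only if $c_r=0$ for all $r\ne0$.
\item Fix $c$ and $\lambda$ with $f>0$, and let $\gamma_r$ be the Fourier coefficients of $\log f$. As $m\to\infty$, $B=\Theta\big(\sum_{|r|\ge m}\gamma_r^2\big)$.
\item For the nearest-neighbor task with $\alpha-\lambda>2|\beta|>0$, as $m\to\infty$,
\[
B=(2+o(1))\,\frac{\Delta^2\rho^{2m}}{m^2},\qquad \Delta=\sqrt{(\alpha-\lambda)^2-4\beta^2},\qquad \rho=\frac{\Delta-(\alpha-\lambda)}{2\beta}.
\]
\end{enumerate}
\end{proposition}

\paragraph{The nearest-neighbor task.} Here $\lambda_*=\alpha-2|\beta|\cos\frac{\pi}{m+1}$. If $\beta=0$, the test loss is asymptotic to $\lambda^2+(\alpha-\lambda)^2n/d$ for every $m$, which supplies the sharp constant for the bound of \cite{sphg}. If $\beta\ne0$ and $\lambda<\lambda_*$, the additional error $B>0$ survives at infinite width. If $|\beta|<\alpha-\lambda<2|\beta|$, a model of width $d\ge n$ has bounded test loss when trained with $m=2$, but has test loss $\Theta(n)$ when trained with any sufficiently large fixed $m$.

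The one-sided variant $y_i=\alpha\ip{\theta,x_i}+\beta\ip{\theta,x_{i-1}}$ resembles the passage of a carry in addition. For $\alpha\beta\ne0$ and $m\ge4$, the untied model collapses on it for every $\lambda\in(0,\bar\lambda)$. RPE has test loss at most $m^2\lambda^2|c|^2$ in all these cases.

\paragraph{Proof ideas.} At infinite width the flow is diagonal in the Fourier basis. The logarithm of the part of the spectrum that survives training stays in $\cP$, and this selects $e^{h_*}$. At finite width the initial Gram matrix can have rank $d\ll n$, so it is far from the identity in operator norm. It is close entrywise, however, and the training residual evolves locally. We use this to compare the two flows for all time, with constants independent of $n$.

For collapse, we study an arbitrary second-order critical point. The columns of its parameter matrix lie in the null space of a banded matrix $H$. A cutoff argument shows that every entry of $H$ is close to the corresponding entry of a fixed Toeplitz matrix on the infinite line. Such an $H$ has no null vector that vanishes on $2(m-1)$ consecutive positions, which bounds the rank. A matrix of bounded rank can correlate with the task near the diagonal only by carrying a squared mass of order $n^2$.

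\section{Conclusion}
In factored linear attention, shift augmentation fails for more than one reason. Finite width costs order $n/d$. Below the threshold $\lambda_*$, training also fills in the unseen distances by maximum entropy, and above it weight decay forces a rank collapse. Width removes neither of the last two effects, while RPE avoids all three.

Our analysis uses population gradient flow and a fixed value direction, and its constants depend on $m$ and $\lambda$. We prove only the lower bound at $\lambda=\lambda_*$, for widths below order $\log n$ in the first phase, and for asymmetric kernels outside the collapse condition. These cases and softmax attention remain open.

\appendix
\section{Additional Related Work}\label{app:related}

\paragraph{Augmentation and implicit bias.} Augmented and equivariant training are compared in \cite{chenzhu,nordenfors}. Our infinite-width limit is exactly equivariant and still fails, because it is wrong at unseen distances. The exponential form of factorized gradient flow under commuting measurements is due to \cite{gunasekar}; see \cite{wu} for its relation to entropy. Spectra of the form $e^h$ with $h\in\cP$ are Bloomfield's exponential model \cite{bloomfield}. Our measurements do not commute, and the diagonal description is available only at infinite width. Finite-width results such as \cite{zp} compare the initial covariance spectrally with its mean, which is impossible here when $d<n$. We use exponential weights in the manner of Combes and Thomas \cite{ct} instead.

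\paragraph{Weight decay and low rank.} Weight decay on two factors acts as a nuclear-norm penalty, and \cite{kobayashi} studies this effect in attention. For measures with prescribed low Fourier coefficients, \cite{ddf} shows that definiteness of the Toeplitz matrix decides whether total-variation minimization has a unique sparse solution. Lemma~\ref{lem:line} is a penalized analogue of that dichotomy. Optimality of rank-deficient second-order points is standard \cite{journee}. The random direction in Lemma~\ref{lem:close} follows an idea of \cite{mei}, and the cutoff identity there is the IMS localization formula \cite{cfks}. We combine these tools to control all second-order critical points at a width independent of $n$.

\section{Proofs}\label{app:proofs}
Throughout, $C,\kappa,n_0,d_0$ and implied constants are positive and depend only on $c,m,\sigma,\lambda$. They may change from line to line. A matrix is \emph{banded} if it vanishes between positions at distance at least $m$, and $\band(\cdot)$ sets those entries to zero. For matrices, $\ip{\cdot,\cdot}$ is the Frobenius inner product and $\|\cdot\|_{\max}$ is the largest absolute entry.

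\subsection{Proof of Theorem~\ref{thm:main}: Lower Bound}\label{app:lower}

\begin{theorem}[Formal statement of Theorem~\ref{thm:main}, first part]\label{thm:lower}
Let $0<\lambda<\bar\lambda$, $n\ge n_0$ and $d\ge1$. The flow \eqref{eq:flow} converges, and almost surely its limit satisfies $A\ne0$ and
\[
\kappa\sqrt{n/\rank A}-|c|\le\sqrt{\cR}\le C\sqrt n .
\]
In particular, $\sqrt\cR\ge\kappa\sqrt{n/d}-|c|$.
\end{theorem}

We treat both models together by setting
\begin{equation}\label{eq:H}
\text{tied: }\ \tau=1,\ Z=Q,\ H=\lambda I+E;\qquad
\text{untied: }\ \tau=2,\ Z=\begin{pmatrix}Q\\K\end{pmatrix},\ H=\begin{pmatrix}\lambda I&E\\E^\top&\lambda I\end{pmatrix}.
\end{equation}
Each position carries $\tau$ rows of $Z$, and $H$ is symmetric and banded. The objective is a convex function of $M=ZZ^\top$ with gradient $H/\tau$. Thus $Z$ is a \emph{second-order critical point} exactly when
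\begin{equation}\label{eq:soc}
HZ=0,\qquad \tfrac2\tau\ip{H,WW^\top}+\|A'[W]\|_w^2\ge0\quad\text{for all }W\in\R^{\tau n\times d},
\end{equation}
where $A'[W]$ is the derivative of $A$ at $Z$ in the direction $W$.

\begin{lemma}\label{lem:soc}
For $\lambda>0$ the flow converges, and almost surely its limit satisfies \eqref{eq:soc}.
\end{lemma}
\begin{proof}
The objective is a coercive polynomial, and a bounded gradient trajectory of a real analytic function converges to a critical point \cite{loj}. By \cite[Theorem 2]{lee}, if a $C^1$ map of Euclidean space has an everywhere invertible Jacobian, then only a null set of points converges under iteration to fixed points at which the Jacobian has an eigenvalue of modulus greater than one. The time-one map of the flow has an invertible Jacobian. At a critical point this Jacobian is $\exp(-\frac\tau2\nabla^2F)$, which has such an eigenvalue whenever \eqref{eq:soc} fails. Finally, $Z(0)$ has a density.
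\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Z$ satisfy \eqref{eq:soc}. The diagonal entries of $HM=0$ give
\begin{equation}\label{eq:row}
\lambda|q_i|^2=\sum_jw_{i-j}A_{ij}(T_{ij}-A_{ij})\le|c|^2/4,
\end{equation}
and likewise for $k_j$, summing over $i$. Hence
\begin{equation}\label{eq:bounded}
\|M\|_{\max}+\|H\|_{\max}\le C,
\end{equation}
which gives $\cR\le Cn$.

We next show that $\|Z\|_F^2\ge\kappa n$. Let $H^0$ be the matrix \eqref{eq:H} for $A=0$, viewed as a block Toeplitz operator on $\Z$. The least eigenvalue of its symbol is $\lambda-f_w$ in the tied model and $\lambda-|f_w|$ in the untied model. Since $\lambda<\bar\lambda$, there is a finitely supported real vector $v$, independent of $n$, with $v^\top H^0v=-1$. Place $v$ on any arc of the ring, and take $W=vg^\top$ with $|g|=1$. If all rows of $Z$ within distance $m$ of the arc have norm at most $\eta$, the quadratic form in \eqref{eq:soc} is at most $-2/\tau+C\eta^2$. Therefore $\eta\ge\kappa$. The ring contains at least $\kappa n$ disjoint enlarged arcs, so $\|Z\|_F^2\ge\kappa n$.

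Summing the identity in \eqref{eq:row} over all rows of $Z$, we obtain
\[
\kappa n\le\frac\lambda\tau\|Z\|_F^2\le\ip{w\circ T,A}\le\|w\circ T\|_{\rm op}\sqrt{\rank A}\,\|A\|_F .
\]
The result follows from $\|w\circ T\|_{\rm op}\le C$ and $\|T\|_F=\sqrt n\,|c|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Maximum Entropy}

\begin{theorem}[Formal statement of Theorem~\ref{thm:main}, second part]\label{thm:law}
Let $c$ be symmetric, $0<\lambda<\lambda_*$ and $n\ge n_0$. Let $\varepsilon\in(0,1/2)$, and suppose that $\delta=\sqrt{\log(n/\varepsilon)/d}\le\kappa$. In either model, with probability at least $1-\varepsilon$, the flow converges to a point with $Q=K$, $\band(A)=T-\lambda I$, and
\[
\max_i\left|\frac{\cR_i}{\lambda^2+B+(c_0-\lambda)^2n/d}-1\right|\le C(\delta+e^{-n}).
\]
In the tied model this also holds for $\lambda=0<\lambda_*$, provided $B>0$.
\end{theorem}

Write $\ip{g}_n$ for the average of $g$ over the $n$ frequencies $2\pi j/n$. For $h\in\cP$, let
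\[
\psi(h)=\ip{e^h-hf},\qquad \psi_n(h)=\ip{e^h-hf}_n .
\]
If $g$ is entire, $2\pi$-periodic, and bounded by $C$ on $|\operatorname{Im}\omega|\le2$, then a contour shift bounds its $r$th Fourier coefficient by $Ce^{-2|r|}$. Since $\ip{g}_n$ is the sum of the coefficients at multiples of $n$,
\begin{equation}\label{eq:quad}
|\ip{g}_n-\ip{g}|\le Ce^{-2n}.
\end{equation}
In particular, $\psi_n-\psi$ and its gradient are $O(e^{-2n})$ on each compact subset of $\cP$.

\begin{lemma}\label{lem:entropy}
If $\lambda<\lambda_*$, then $\psi$ has a unique critical point $h_*$, which is its minimizer. For each $b$, the sets $\{\psi_n\le b\}$ lie in a common compact set for all large $n$.
\end{lemma}
\begin{proof}
The Hessian $p\mapsto\ip{e^hp^2}$ is positive definite. Let $h\ne0$. If $h$ is positive somewhere, then $\psi(th)$ grows exponentially as $t\to\infty$. Otherwise, the Fej\'er--Riesz theorem gives $-h=|\sum_{j=0}^{m-1}v_je^{\ii j\omega}|^2$ with $v\neq0$. Then $-\ip{hf}=v^*(T_m-\lambda I)v>0$, and again $\psi(th)\to\infty$. A finite convex function on $\cP$ that diverges along every ray is coercive, which proves the first claim.

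Choose a sphere about $0$ on which $\psi\ge\max(b,1)+2$. For large $n$ we have $\psi_n>\max(b,1)$ on it. Since $\psi_n$ is convex and $\psi_n(0)=1$, the same inequality holds outside the sphere.
\end{proof}

The equation $\nabla\psi(h_*)=0$ is the matching of Fourier coefficients used in \eqref{eq:B}.

\paragraph{Separating the randomness.} Let $G\in\R^{2n\times d}$ have independent $\cN(0,1/d)$ entries, and let $S=GG^\top$. Put $(\sigma_+,\sigma_-)=(\sigma,0)$ in the tied model and $\sigma_+=\sigma_-=\sigma/\sqrt2$ in the untied model. The initialization can be realized as $Q(0)=X(0)G$ and $K(0)=Y(0)G$, with
\[
X(0)=(\sigma_+I,\ \sigma_-I),\qquad Y(0)=(\sigma_+I,\ -\sigma_-I).
\]
Define the residual $R=\band(A)-(T-\lambda I)$, and let $D=w\circ R=E+\lambda I$. Then $Q=XG$ and $K=YG$ at all times, where
\begin{equation}\label{eq:XY}
\dot X=-DY-\lambda N,\qquad \dot Y=-D^\top X+\lambda N,\qquad N=X-Y,\qquad A=XSY^\top .
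\end{equation}
Using $XSN^\top-NSY^\top=NSN^\top-(A-A^\top)$ and the symmetry of $T$, we get
\begin{align}
\dot R&=-\band\big(D\,YSY^\top+XSX^\top D\big)-\lambda(R-R^\top)+\lambda\band(NSN^\top),\label{eq:R}\\
\dot N&=-2\lambda N-DY+D^\top X.\label{eq:N}
\end{align}
In the tied model $N\equiv0$. The \emph{reference flow}, marked by bars, is the solution with $S=I$. It exists for all time, since it is the gradient flow \eqref{eq:flow} of the nonnegative function $F$, started from $X(0),Y(0)$.

Let $\|X\|$ be the largest absolute row sum or column sum of $X$. This norm is submultiplicative and dominates the operator norm. Moreover, $\|XS'Y^\top\|_{\max}\le\|X\|\|S'\|_{\max}\|Y\|$ for any $S'$, and $\|D\|\le2m\|R\|_{\max}$.

\begin{lemma}\label{lem:ref}
For $n\ge n_0$ and all $t\ge0$, we have $\|\bar X\|+\|\bar Y\|\le C$, $\|\bar N\|\le C\sigma_-e^{-2\lambda t}$, and
\[
\Gamma:=\bar X\bar X^\top=\bar Y\bar Y^\top\succeq\kappa I .
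\]
\end{lemma}
\begin{proof}
The form $\bar X=(U,V)$, $\bar Y=(U,-V)$, with $U,V$ symmetric circulant, is preserved by \eqref{eq:XY}. In this form,
\[
\bar A=U^2-V^2,\qquad \dot U=-\bar DU,\qquad \dot V=(\bar D-2\lambda I)V .
\]
Write a hat for the eigenvalues of a circulant matrix as a function of the frequency. The eigenvalues of $\bar D$ are given by a polynomial $\hat D\in\cP$. Hence, with $h(t)=\log\sigma_+^2-2\int_0^t\hat D\in\cP$,
\begin{equation}\label{eq:UV}
\hat U=e^{h/2},\qquad \hat V=\sigma_+\sigma_-e^{-2\lambda t}e^{-h/2}.
\end{equation}
By Parseval's identity,
\[
\frac{d}{dt}\Big(\psi_n(h)+\ip{\hat V^2}_n\Big)
=-2\ip{\hat D\,(e^h-\hat V^2-f)}_n-4\lambda\ip{\hat V^2}_n
=-\frac2n\|\bar R\|_w^2-4\lambda\ip{\hat V^2}_n\le0 .
\]
The initial value does not depend on $n$. By Lemma~\ref{lem:entropy}, $h(t)$ stays in a compact set independent of $n$ and $t$. The circulant matrices with eigenvalues $e^{\pm h/2}$ have norm at most $\exp(\frac12\sum_r|h_r|)$, where $h_r$ are the coefficients of $h$. All claims now follow from \eqref{eq:UV} and $\Gamma=U^2+V^2$.
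\end{proof}

On banded matrices, define the linear operator
\[
\cG_tJ=\band\big((w\circ J)\Gamma(t)+\Gamma(t)(w\circ J)\big)+\lambda(J-J^\top).
\]
The next lemma gives decay in the entrywise norm, with no loss in $n$.

\begin{lemma}\label{lem:prop}
Every solution of $\dot J=-\cG_tJ$ satisfies $\|J(t)\|_{\max}\le Ce^{-\kappa(t-s)}\|J(s)\|_{\max}$ for $t\ge s\ge0$.
\end{lemma}
\begin{proof}
In the inner product associated with $\|\cdot\|_w$, the term $\lambda(J-J^\top)$ contributes a nonnegative amount to $\ip{J,\cG_tJ}_w$. Since $\Gamma\succeq\kappa I$ and $w_r\ge1/m$ on the band,
\[
\ip{J,\cG_tJ}_w\ge2\kappa\|w\circ J\|_F^2\ge(2\kappa/m)\|J\|_w^2 .
\]
Fix a position $k$ and $\nu\in(0,1)$, and let $L$ multiply row $i$ by $e^{-\nu|i-k|}$. As a matrix acting on band entries, $\cG_t$ has bounded coefficients and $O(m)$ nonzero coefficients in each row and column. It couples only entries whose row indices are within distance $2m$. Thus $L\cG_tL^{-1}-\cG_t$ has operator norm at most $C\nu$. For a small constant $\nu$, the operator $L\cG_tL^{-1}$ is still uniformly coercive, and so
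\[
\|LJ(t)\|_w\le e^{-\kappa(t-s)}\|LJ(s)\|_w\le Ce^{-\kappa(t-s)}\|J(s)\|_{\max}.
\]
The last step sums a geometric series. The left side is at least $m^{-1/2}\max_j|J_{kj}(t)|$, and $k$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:limit}
We have $\|\bar R\|_{\max}+\|\bar N\|\le Ce^{-\kappa t}$. Both $\bar X$ and $\bar Y$ converge to $(U_\infty,0)$, where $U_\infty^2$ has eigenvalues $e^{h_\infty}$, $h_\infty\in\cP$, and $\|h_\infty-h_*\|_\infty\le Ce^{-2n}$.
\end{lemma}
\begin{proof}
Equation \eqref{eq:R} reads $\dot{\bar R}=-\cG_t\bar R+\lambda\band(\bar N\bar N^\top)$. Lemmas~\ref{lem:ref} and~\ref{lem:prop} and variation of constants give the decay. Hence $h(t)$ converges to some $h_\infty$. In the limit $V=0$ and $\bar R=0$, so $\nabla\psi_n(h_\infty)=0$. By \eqref{eq:quad}, $|\nabla\psi(h_\infty)|\le Ce^{-2n}$. The function $\psi$ is strongly convex on a fixed ball containing $h_\infty$ and $h_*$, which gives the last claim.
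\end{proof}

\begin{lemma}\label{lem:stab}
If $\delta'=\|S-I\|_{\max}\le\kappa$, then $\|X-\bar X\|+\|Y-\bar Y\|\le C\delta'$ for all $t\ge0$. Moreover, $X$ and $Y$ converge, $R\to0$ and $N\to0$.
\end{lemma}
\begin{proof}
Put
\[
g=\|X-\bar X\|+\|Y-\bar Y\|,\qquad u=\|R-\bar R\|_{\max}+\|N-\bar N\| .
\]
Initially $g=0$ and $u\le C\delta'$. Fix $\eta\in(0,1)$, to be chosen below, and work on the maximal initial interval on which $g+\delta'\le\eta$. The following constants do not depend on $\eta$.

On this interval $\|X\|+\|Y\|\le C$, and the entries of $XSX^\top-\Gamma$ and $YSY^\top-\Gamma$ are at most $C(g+\delta')$ in absolute value. By Lemma~\ref{lem:limit}, $\|D\|+\|N\|\le C(e^{-\kappa t}+u)$. Also,
\[
\|NSN^\top-\bar N\bar N^\top\|_{\max}\le\delta'\|N\|^2+g(\|N\|+\|\bar N\|)\le C(g+\delta')(e^{-\kappa t}+u).
\]
Subtracting the reference equations from \eqref{eq:R}, \eqref{eq:N} and \eqref{eq:XY} therefore gives
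\begin{align*}
\tfrac{d}{dt}(R-\bar R)&=-\cG_t(R-\bar R)+\xi_1,&\|\xi_1\|_{\max}&\le C(g+\delta')(e^{-\kappa t}+u),\\
\tfrac{d}{dt}(N-\bar N)&=-2\lambda(N-\bar N)+\xi_2,&\|\xi_2\|&\le C\big(\|R-\bar R\|_{\max}+e^{-\kappa t}g\big),
\end{align*}
and $g(t)\le C(I_1+I_2)$, where $I_1=\int_0^tu(s)\,ds$ and $I_2=\int_0^te^{-\kappa s}g(s)\,ds$.

Apply variation of constants and Lemma~\ref{lem:prop} to the first equation, and integrate in time:
\[
\int_0^t\|R-\bar R\|_{\max}\le C\delta'+C\int_0^t\|\xi_1\|_{\max}\le C(\delta'+I_2+\eta I_1).
\]
In the untied model, the second equation gives $\int_0^t\|N-\bar N\|\le(2\lambda)^{-1}\int_0^t\|\xi_2\|$. In the tied model the left side is zero. In both cases $I_1\le C(\delta'+I_2+\eta I_1)$. Choose $\eta$ small enough to absorb the last term. Then
\[
I_1+g(t)\le C\delta'+C\int_0^te^{-\kappa s}g(s)\,ds .
\]
Since $e^{-\kappa s}$ is integrable, Gr\"onwall's inequality gives $g\le C\delta'$ and $I_1\le C\delta'$. For small $\delta'$ this implies $g+\delta'\le\eta/2$, so the interval is all of $[0,\infty)$. Thus $\|R\|_{\max}$ and $\|N\|$ are integrable. By \eqref{eq:XY}, $X$ and $Y$ converge. Hence $R$ and $N$ converge, and their limits are zero.
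\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $\Lambda=\log(n/\varepsilon)=\delta^2d$. We use Bernstein's inequality and Gaussian concentration \cite{vershynin}. There are $O(n^2)$ events below, and the constants are chosen so that all hold with probability at least $1-\varepsilon$. Bernstein's inequality gives $\|S-I\|_{\max}\le C\delta$, so Lemma~\ref{lem:stab} applies. It gives convergence, $Q=K$ and $\band(A)=T-\lambda I$. From now on all matrices denote their limits. Thus $A=XSX^\top$ and $\|X-\bar X\|\le C\delta$.

Fix a nonzero $x\in\R^{2n}$, and let $\Pi$ be the projection onto $x^\perp$. The Gaussian arrays $G^\top x$ and $\Pi G$ are independent, so
\begin{equation}\label{eq:wishart}
Sx\ \overset{\rm law}=\ \chi x+|x|\sqrt{\chi/d}\;\Pi\xi,
\end{equation}
where $d\chi$ is chi-squared with $d$ degrees of freedom and $\xi\sim\cN(0,I_{2n})$ is independent of $\chi$. We have $\chi=1+O(\delta)$ and $|\xi|\le\sqrt{2n}+C\sqrt\Lambda$. Taking $x$ to be each coordinate vector shows that all rows of $S$ have Euclidean norm at most $Cs$, where $s=1+\sqrt{n/d}$. Consequently, every row of
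\[
A-\bar XS\bar X^\top=(X-\bar X)SX^\top+\bar XS(X-\bar X)^\top
\]
has Euclidean norm at most $C\delta s$.

Next, let $\mathbf e_i$ be the $i$th coordinate vector and take $x=\bar X^\top\mathbf e_i$, which is deterministic. Then $|x|^2=\bar A_{ii}=c_0-\lambda$ and $\|\bar X\|_F^2=n(c_0-\lambda)$. Put $b=(\bar A-T)\mathbf e_i$. Since $|\xi-\Pi\xi|\le C\sqrt\Lambda$, equation \eqref{eq:wishart} represents the $i$th row of the symmetric matrix $\bar XS\bar X^\top-T$ as
\[
b+\zeta+O(\delta s),\qquad \zeta=\sqrt{(c_0-\lambda)/d}\;\bar X\xi,
\]
with the error measured in Euclidean norm. Because $\|\bar X\|_{\rm op}\le C$, Gaussian concentration gives $|\zeta|=(c_0-\lambda)\sqrt{n/d}+O(\delta)$. The projection of $\zeta$ on the span of the fixed vector $b$ has norm $O(\delta)$. Removing this projection and applying Pythagoras' theorem, we find
\[
\sqrt{\cR_i}=\sqrt{|b|^2+(c_0-\lambda)^2n/d}+O(\delta s).
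\]
By Parseval's identity, Lemma~\ref{lem:limit}, \eqref{eq:quad} and $\ip{e^{h_*}-f}=0$,
\[
|b|^2=\ip{(e^{h_\infty}-f-\lambda)^2}_n=\lambda^2+B+O(e^{-2n}).
\]
Since $\lambda^2+B>0$ and $c_0>\lambda$, we have $\lambda^2+B+(c_0-\lambda)^2n/d\ge\kappa s^2$. This turns the additive errors into the stated relative error.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Collapse}

\begin{theorem}[Formal statement of Theorem~\ref{thm:main}, third part]\label{thm:collapse}
Let $0<\lambda<\bar\lambda$, and assume one of the following.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=5ex]
\item The kernel is symmetric and $\lambda>\lambda_*$.
\item The model is untied, $c$ is supported in $|r|<m/3$, and no integer $r_0$ satisfies $c_{r_0+j}=c_{r_0-j}$ for all $j$.
\end{enumerate}
For all $n\ge n_0$ and $d\ge1$, the limit of the flow almost surely satisfies $\kappa n\le\cR\le Cn$. If $d\ge d_0$, it is almost surely a global minimizer of the objective, with $\rank A\le4(m-1)$. In the untied model its training loss is then at most $m\lambda^2$, whereas
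\begin{equation}\label{eq:explicit}
\sqrt\cR\ge\Big(\max_r|c_r|-m\lambda\Big)\sqrt{\frac n{4m}}-|c| .
\end{equation}
\end{theorem}

Either hypothesis forces $m\ge2$. We use the notation of Appendix~\ref{app:lower}, and first solve the corresponding convex problem on the infinite line.

Call a symmetric array $M$ indexed by $\Z\times\{1,\dots,\tau\}$ \emph{stationary} if it is invariant under shifts of the position and all its finite principal submatrices are positive semidefinite. Its attention matrix is $M$ itself if $\tau=1$, and its $(1,2)$ block if $\tau=2$. Write $A_{i-j}$ for the entries of this matrix and $E_r=w_r(A_r-c_r)$, and define $H$ by \eqref{eq:H}. With $E(z)=\sum_rE_rz^r$, the symbol of $H$ is
\[
\hat H(z)=\lambda+E(z)\quad(\tau=1),\qquad
\hat H(z)=\begin{pmatrix}\lambda&E(z)\\E(1/z)&\lambda\end{pmatrix}\quad(\tau=2).
\]
For a row index $a$, let $\pi(a)$ denote its position.

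\begin{lemma}\label{lem:line}
There is a stationary $M^*$ whose matrix $H^*$ satisfies
\begin{equation}\label{eq:kkt}
H^*\succeq0,\qquad \sum_{a:\,\pi(a)=i}\ \sum_bH^*_{ab}M^*_{ab}=0\quad\text{for every }i\in\Z.
\end{equation}
Under \textup{(a)} or \textup{(b)}, the Laurent polynomial $\det\hat H^*(z)$ is not identically zero.
\end{lemma}
\begin{proof}
Minimize $\frac\tau2\sum_rw_r(A_r-c_r)^2+\lambda\sum_{\pi(a)=0}M_{aa}$ over the convex cone of stationary arrays. A minimizing sequence has bounded diagonal, hence bounded entries. A subsequence converges entrywise to a minimizer $M^*$. The derivative at $M^*$ in a shift-invariant symmetric direction $J$ is $\sum_{\pi(a)=0}\sum_bH^*_{ab}J_{ab}$. Taking $J=\pm M^*$ gives the identity in \eqref{eq:kkt}. Taking $J$ to be the sum of all shifts of $vv^\top$, for finitely supported $v$, gives $v^\top H^*v\ge0$.

Suppose that $\det\hat H^*\equiv0$. In the tied model, $E^*(z)\equiv-\lambda$. Then $T_m-\lambda I$ is a principal submatrix of $M^*$, which contradicts (a).

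In the untied model, $E^*(z)E^*(1/z)\equiv\lambda^2$. A Laurent polynomial without nonzero roots is a monomial, so $E^*(z)=-s\lambda z^{r_0}$ with $s=\pm1$ and $|r_0|<m$. Realize $M^*$ as the Gram matrix of vectors $q_i,k_i$ in a Hilbert space. The identity in \eqref{eq:kkt} becomes $\lambda|q_{i+r_0}-sk_i|^2=0$. Hence $A^*_{r_0+j}=s\mu_j$, where $\mu_j=\ip{k_j,k_0}$ is even in $j$ and $|\mu_j|\le\mu_0$. It follows that
\[
c_{r_0}=s(\mu_0+\lambda/w_{r_0}),\qquad c_{r_0+j}=s\mu_j\quad\text{for }j\ne0,\ |r_0+j|<m .
\]
In particular, $r_0$ is the unique maximizer of $|c_r|$. Under (a), symmetry and $c_0\ge0$ force $r_0=0$ and $s=1$. Then $T_m-\lambda I=(\mu_{i-j})\succeq0$, a contradiction. Under (b), $|r_0|<m/3$. Every $r$ in the support of $c$ then has $|2r_0-r|<m$, and so $c_{2r_0-r}=c_r$. Thus $c$ is symmetric about $r_0$, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:close}
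Let $\ell\ge2m$ be an integer and $n\ge8\ell$. At every second-order critical point,
\[
\max_{|i-j|<m}(A_{ij}-A^*_{i-j})^2\le C\Big(\frac1\ell+\frac\ell d\Big),
\]
where $C$ does not depend on $\ell$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:almost}
H\succeq-(C/d)I .
\end{equation}
Let $\Pi_i$ project $\R^d$ onto the orthogonal complement of the rows of $Z$ at distance less than $m$ from $i$. There are fewer than $4m$ such rows, so $d-8m\le\tr(\Pi_i\Pi_j)\le d$. Given $v\in\R^{\tau n}$, let $W$ have rows $v_a\Pi_{\pi(a)}g$, where $g\sim\cN(0,I/d)$. Then $A'[W]$ vanishes on the band. Taking expectations in \eqref{eq:soc}, and using \eqref{eq:bounded} and the bandedness of $H$, we get
\[
0\le\frac1d\sum_{a,b}H_{ab}v_av_b\tr(\Pi_{\pi(a)}\Pi_{\pi(b)})\le v^\top Hv+\frac Cd|v|^2 .
\]
This proves \eqref{eq:almost}.

Fix a position $i_0$. Let $\phi_i=(1-|i-i_0|/\ell)_+$, and let $\Phi$ be the diagonal matrix with entries $\phi_{\pi(a)}$. Identify the arc $|i-i_0|\le\ell+m$ with an interval of $\Z$; since $n\ge8\ell$, this preserves differences. By \eqref{eq:H},
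\begin{align}
\tau\sum_{i,j}w_{i-j}\phi_i\phi_j(A_{ij}-A^*_{i-j})^2
&=\ip{H-H^*,\Phi(M-M^*)\Phi}\notag\\
&=\ip{H,\Phi M\Phi}+\ip{H^*,\Phi M^*\Phi}-\ip{H,\Phi M^*\Phi}-\ip{H^*,\Phi M\Phi}.\label{eq:four}
\end{align}
Since $HM=0$, we have $\sum_bH_{ab}M_{ab}=0$ for every $a$. By symmetry,
\[
\ip{H,\Phi M\Phi}=-\frac12\sum_{a,b}H_{ab}M_{ab}\big(\phi_{\pi(a)}-\phi_{\pi(b)}\big)^2\le\frac C\ell,
\]
because the sum has $O(\ell)$ nonzero terms, each of size $O(\ell^{-2})$. The identity in \eqref{eq:kkt} gives the same bound for the second term of \eqref{eq:four}. The matrices $\Phi M\Phi$ and $\Phi M^*\Phi$ are positive semidefinite. By \eqref{eq:almost},
\[
-\ip{H,\Phi M^*\Phi}\le(C/d)\tr(\Phi M^*\Phi)\le C\ell/d,
\]
and $-\ip{H^*,\Phi M\Phi}\le0$ because $H^*\succeq0$. All terms on the left of \eqref{eq:four} are nonnegative. Those with $i=i_0$ and $|j-i_0|<m$ have weight at least $1/(2m)$, which proves the lemma.
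\end{proof}

\begin{lemma}\label{lem:rank}
Assume \textup{(a)} or \textup{(b)}. For $n\ge n_0$ and $d\ge d_0$, every second-order critical point has $\rank Z\le4(m-1)$.
\end{lemma}
\begin{proof}
Extend $H$ periodically to a banded matrix $\tilde H$ on $\Z\times\{1,\dots,\tau\}$. By Lemma~\ref{lem:line}, there is a radius $\varrho>0$ such that $\hat H^*(z)$ is invertible on $|z|=\varrho$. Let $L$ multiply the coordinates at position $i$ by $\varrho^i$. The block Toeplitz operator $LH^*L^{-1}$ has symbol $\hat H^*(\varrho e^{\ii\omega})$. By Plancherel's theorem, $|LH^*L^{-1}v|\ge\kappa|v|$ for square-summable $v$. Bandedness gives
\[
\|L(\tilde H-H^*)L^{-1}\|_{\rm op}\le C\|\tilde H-H^*\|_{\max}.
\]
In Lemma~\ref{lem:close}, choose a large constant $\ell$, and then $d_0\ge\ell^2$ and $n_0\ge8\ell$, so that the right side is less than $\kappa$. It follows that $\tilde H$ has no nonzero finitely supported null vector.

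Suppose that $\dim\ker H>2\tau(m-1)$. Then some nonzero $v\in\ker H$ vanishes at $2(m-1)$ consecutive positions. Cut the ring in this gap and extend $v$ by zero to a finitely supported vector $\tilde v$ on the line. The periodic extension of $v$ is a null vector of $\tilde H$, and it is the sum of the translates of $\tilde v$ by multiples of $n$. A row of $\tilde H$ involves only $2m-1$ consecutive positions, so it meets the support of at most one translate. Hence $\tilde H\tilde v=0$, a contradiction. Since $HZ=0$, we conclude that $\rank Z\le2\tau(m-1)\le4(m-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Enlarge $d_0$ so that $d_0\ge4m$. By Lemma~\ref{lem:soc}, the limit is almost surely a second-order critical point. We have $\rank A\le d_0$ at every width: this is trivial for $d<d_0$, and follows from Lemma~\ref{lem:rank} otherwise. Theorem~\ref{thm:lower} then gives $\kappa n\le\cR\le Cn$ for $n\ge n_0$.

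If $d\ge d_0$, there is a unit vector $g$ with $Zg=0$. Taking $W=vg^\top$ in \eqref{eq:soc} gives $H\succeq0$. Together with $\ip{H,M}=0$ and convexity in $M$, this shows that $Z$ is a global minimizer.

In the untied model, $H\succeq0$ means $\|E\|_{\rm op}\le\lambda$. Thus $\|A-T\|_w^2\le m\|E\|_F^2\le nm\lambda^2$, and $|A_{ij}-c_{i-j}|\le m\lambda$ on the band. Pairing $A$ with a cyclic shift matrix gives, for $|r|<m$,
\[
n(|c_r|-m\lambda)\le\Big|\sum_iA_{i,i-r}\Big|\le\sqrt{4m}\,\|A\|_F ,
\]
which proves \eqref{eq:explicit}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias}: Size of the Bias}

\begin{proof}
(i) If $f$ is constant, then $h_*=\log f$ and $B=0$. Conversely, suppose that $e^{h_*}=f$ on the circle. In the variable $z=e^{\ii\omega}$, this identity extends to $\mathbb C\setminus\{0\}$. The Laurent polynomial $f$ therefore has no nonzero root, so it is a monomial. By symmetry it is constant.

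(ii) In the rest of the proof, constants do not depend on $m$. Let $\Pi$ be the projection onto the frequencies $|r|\ge m$, and put $t_m=\Pi\log f$. Since $\log f$ is real analytic, $\|t_m\|_\infty$ decays exponentially in $m$. Let $u=h_*-\log f$, so that $\Pi u=-t_m$. Comparing $\psi(h_*)$ with the value of $\psi$ at $\log f-t_m\in\cP$ gives
\[
\ip{f(e^u-1-u)}\le\ip{f(e^{-t_m}-1+t_m)}\le C\|t_m\|_\infty^2 .
\]
As $e^x-1-x\ge\kappa\min(x^2,|x|)$, we get $\|u\|_1\le C\|t_m\|_\infty$. The function $u+t_m$ lies in $\cP$, so $\|u+t_m\|_\infty\le2m\|u+t_m\|_1\to0$. Hence $\|u\|_\infty\to0$.

Let $\zeta=e^{h_*}-f=f(e^u-1)$. Then $\Pi\zeta=\zeta$, $B=\|\zeta\|_2^2$, and $|u-\zeta/f|\le o(1)|\zeta|$ uniformly on the circle. On the range of $\Pi$, the operator $\mathcal T g=\Pi(g/f)$ is self-adjoint with spectrum in $[1/\max f,\,1/\min f]$. Applying $\Pi$ to $u$ gives $\mathcal T\zeta=-t_m+o(\|\zeta\|_2)$ in $L^2$. Therefore
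\begin{equation}\label{eq:lin}
\zeta=-\mathcal T^{-1}t_m+o(\|t_m\|_2),
\end{equation}
which proves (ii).

(iii) We have $0<|\rho|<1$ and $f=\frac{\Delta}{1-\rho^2}|1-\rho e^{\ii\omega}|^2$. Thus $\gamma_r=-\rho^{|r|}/|r|$ for $r\ne0$, and $1/f$ has Fourier coefficients $\rho^{|r|}/\Delta$. In particular, $\|t_m\|_2=\Theta(|\rho|^m/m)$. Let $\zeta_0=(2\Delta\rho^m/m)\cos m\omega$. For $|r|\ge m$, the $r$th coefficient of $\mathcal T\zeta_0+t_m$ is
\[
\rho^{|r|}\Big(\frac{1+\rho^{2m}}m-\frac1{|r|}\Big).
\]
Hence $\|\mathcal T\zeta_0+t_m\|_2=O(|\rho|^m/m^2)$. By \eqref{eq:lin}, $\|\zeta-\zeta_0\|_2=o(|\rho|^m/m)$, and so $B=(2+o(1))\Delta^2\rho^{2m}/m^2$.
\end{proof}

\end{document}
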